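# WHEN OPEN-LOOP STABILITY IS FREE IN OPTIMAL PERIODIC CONTROL OF PARABOLIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

Abstract. We ask whether the best long-run performance of a parabolic system can be approached by periodic controls, without measuring the state. The answer is affirmative for dissipative systems whose state and linearization are approximately controllable, and for costs convex in the control. After one bounded enlargement of the control range, the original optimal value is approached by periodic controls whose periodic response attracts every solution. Holding an unstable steady state against disturbances of size ε has optimal open-loop quadratic cost of exact order 1/|log ε|.

The hypotheses are verified for the Navier–Stokes equations on the two-torus with four controls, at every viscosity. We also classify reaction-diffusion systems on the circle with equal diffusivities and dissipative polynomial kinetics whose Jacobians generate the full matrix algebra. Stability is free for all such costs and all linear growth rates if and only if no invariant cone of matrices exists.

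## 1. INTRODUCTION

We consider the problem

Minimize

(1.1) $\quad \frac1\tau\int_0^\tau g(y(t),u(t))\,dt\qquad$ s.t.

(1.2) $\quad y'(t)=Ay(t)+f(y(t))+Bu(t)$

(1.3) $\quad y(0)=y(\tau),\qquad u(t)\in\Omega .$

Here $\tau>0$ is free, $A$ generates a compact semigroup in a separable real Hilbert space $Y$, and $\Omega$ is a compact convex subset of a finite dimensional space $U$. Throughout, $g$ is continuous and convex in $u$, and on bounded sets it is bounded and Lipschitz in $y$.

Colonius [6] gave a maximum principle for problems of this type, and a test which shows when oscillations improve on the best steady state. However, the problem lets the optimizer choose $y(0)$. If the chosen periodic solution is unstable, applying the periodic control to the plant need not produce the computed performance.

A *process* is a solution of (1.2) together with its bounded measurable control. We call a periodic process *attracting* if its monodromy operator has spectral radius less than one and every solution with the same control converges to it. Define

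$$V(\Omega):=\inf\ \liminf_{t\to\infty}\frac1t\int_0^t g(y,u)\,ds,$$

where the infimum is over all processes with controls in $\Omega$. These include all processes generated by feedback. Let $V_a(\Omega)\ge V(\Omega)$ be the infimum over attracting periodic processes. Under a controllability assumption we prove that

(1.4) $\quad V_a(\Omega')\le V(\Omega)\quad$ for some ball $\Omega'\supset\Omega$.

Thus, when the amplitude is not prescribed, periodicity and global open-loop stability cost nothing. The optimal regime may be unstable or chaotic. The proof changes its control by rare pulses of bounded size and duration, and it uses the infinite dimension of $Y$. For ordinary differential equations, Liouville's formula prevents such a stabilization of any steady state with positive divergence.

Open-loop stabilization is the subject of vibrational control, cp. [14], and [5], [8] for parabolic and Navier–Stokes equations. There the oscillations act all the time. Stable periodic processes are optimized numerically in [16] and [15]; the latter paper points out the lack of a theory for unstable periodic orbits. I know of no earlier result of the form (1.4) for unstable partial differential equations.

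Several ideas are borrowed. Mapping expanding directions into strongly contracting ones underlies Newhouse's sinks [17] and Leonov's work on Brockett's problem [13]. Recurrence is used as in Katok's closing lemma [12], within the control flow of [7]. The scaling and saturation arguments come from [1], [9]. Diagonal commutators were used for Galerkin truncations of the Navier–Stokes equations in [4].

Section 2 proves (1.4), and section 3 determines the effect of disturbances. Section 4 gives a necessary and sufficient condition for a class of reaction-diffusion systems within the framework of [6]. Section 5 treats the Navier–Stokes equations.

## 2. ATTRACTING PERIODIC PROCESSES

In this section every ergodic regime is approximated by attracting periodic processes.

For a control $u$ on $[0,\ell]$ let $S_u$ be the map $y(0)\mapsto y(\ell)$. For a differentiable map $S$ write $\hat S(y,v):=(S(y),DS(y)v)$. We assume that solutions exist for all $t\ge0$ and that the following holds for every $r\ge0$.

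(2.1) The maps $y(0)\mapsto y(t)$, $0\le t\le1$, are $C^2$. They and their first two derivatives are uniformly bounded for $|y(0)|,\|u\|_\infty\le r$.

(2.2) The set of all $\hat S_u(y,v)$ with $\ell=1$ and $|y|,|v|,\|u\|_\infty\le r$ is relatively compact.

(2.3) If $y_n\to y$ and $u_n\to u$ weakly* in $L^\infty(0,1;U)$, then the solutions converge uniformly on $[0,1]$, and $DS_{u_n}(y_n)\to DS_u(y)$ in norm.

(2.4) $\quad|y(t)|\le e^{-\gamma t}|y(0)|+R(r)$ for $\|u\|_\infty\le r$, with a fixed $\gamma>0$.

Parameters $s$ always range over a compact metric space $\Sigma$. A family of controls $(u_s)$ is *continuous* if their lengths and supremum norms are bounded and $\hat S_{u_s}(y,v)$ is continuous in $(s,y,v)$. The controllability assumption is:

(2.5) Let $a_s\in Y$ and compact operators $G_s$ depend norm continuously on $s\in\Sigma$. For every compact $Z\subset Y\times Y$ and $\delta>0$ there are $c\in(0,1]$ and a continuous family $(u_s)$ with
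$$|S_{u_s}(y)-a_s|\le\delta,\qquad |c^{-1}DS_{u_s}(y)v-G_sv|\le\delta\qquad\text{for }(y,v)\in Z,\ s\in\Sigma .$$

No exact controllability is required. Conditions (2.1)–(2.5) are assumed in sections 2 and 3.

Let $\mathcal X$ be the set of processes on $\mathbb R$ with bounded state and controls in $\Omega$. We regard them as sequences $(y_j,u_j)_{j\in\mathbb Z}$, where $y_j=y(j)$ and $u_j=u(j+\cdot)|_{[0,1]}$. With the weak* topology for the $u_j$, the set $\mathcal X$ is compact and metrizable by (2.2)–(2.4), and the shift is a homeomorphism. The cost $J(y_0,u_0):=\int_0^1g(y,u)\,dt$ is lower semicontinuous, by (2.3) and convexity.

**Lemma 2.1** There is an ergodic shift invariant probability measure $\mu$ on $\mathcal X$ with $\int J\,d\mu\le V(\Omega)$.

Proof: For any process on $[0,\infty)$ the pairs $(y_j,u_j)$ lie in a compact set. Extend the sequence constantly to $j<0$ and average the point masses at its first $n$ shifts. Let $n\to\infty$ along a sequence realizing the lower limit of the cost. A limit point is an invariant measure on $\mathcal X$ whose cost is at most this lower limit. By compactness and semicontinuity, some invariant measure minimizes $\int J\,d\mu$. Almost all of its ergodic components do so too. □

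Now let $\mu$ be any ergodic measure on $\mathcal X$, and let $R_0$ bound all $|y_j|$. Choose $\Lambda\ge2$ which bounds $\|DS_u(y)\|$ and $\|D^2S_u(y)\|$ for $|y|\le R_0+1$ and $u:[0,1]\to\Omega$. For a point of $\mathcal X$ put
$$S_j:=S_{u_j},\qquad S^j:=S_{j-1}\circ\dots\circ S_0,\qquad A_j:=DS_j(y_j),\qquad \Phi(j,i):=A_{j-1}\cdots A_i .$$

We use the multiplicative ergodic theorem [10, Theorem 2.10] together with the tempered dichotomy which it yields ([2]; cp. [3, Definition 2 and Remark 1]). For our bounded cocycle of compact operators these results say the following. Above any real number there are only finitely many Lyapunov exponents, each of finite multiplicity. Suppose $\log\rho$ is not an exponent. Then there are $0<\alpha<\rho<\beta$ and, almost everywhere, measurable shift equivariant projections $P_j$ of finite rank $d$ with $P_{j+1}A_j=A_jP_j$. The operator $A_j$ maps $E_j:=P_jY$ bijectively onto $E_{j+1}$. With $Q_j:=I-P_j$,

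(2.6) $\quad\|\Phi(j,i)Q_i\|\le K2^i\alpha^{j-i},\qquad\|\Phi(i,j)P_j\|\le K2^j\beta^{i-j},\qquad 0\le i\le j.$

Here $\Phi(i,j):E_j\to E_i$ is the inverse map, and $K\ge1$ depends on the point of $\mathcal X$.

We take $\rho\le\Lambda^{-7}$. Thus $E_j$ contains the unstable directions and also all moderately stable ones.

Choose orthonormal bases $e^j_1,\dots,e^j_d$ of $E_j$ measurably and equivariantly. The distribution of $(y_0,e_1^0,\dots,e_d^0)$ gives positive mass to some compact set. By recurrence, almost every point of $\mathcal X$ therefore admits an infinite set $\mathcal T\subset\mathbb N$ such that

(2.7) $\quad(y_T,e^T_1,\dots,e^T_d)\to(y_\infty,e_1,\dots,e_d)\quad$ as $T\to\infty$ in $\mathcal T$.

Fix such a point $(y^o,u^o)$. Constants $C$ below do not depend on $j$ or $T$.

The next lemma is a version of the stable manifold theorem.

**Lemma 2.2** There are $r_0>0$ and continuous maps $q\mapsto\varphi(q)\in E_0$ and $q\mapsto\psi(q)\in L(Q_0Y,E_0)$, defined for $q\in Q_0Y$, $|q|\le r_0$, with $|\varphi(q)|\le K|q|$ and $\|\psi(q)\|\le K$. For $z=y_0+q+\varphi(q)$ and $F_z:=\{w+\psi(q)w: w\in Q_0Y\}$ they satisfy

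(2.8) $\quad|S^j(z)-y_j|\le\tfrac12\rho^j,\qquad\|DS^j(z)|_{F_z}\|\le C\rho^j,\qquad\|Q_jDS^j(z)\|\le C(\Lambda^2\rho)^j .$

We denote the set of these points $z$ by $W$.

Proof: For sequences put $\|x\|_\rho:=\sup_{j\ge0}\rho^{-j}|x_j|$, and define
$$(\Gamma b)_j:=\sum_{0\le i<j}\Phi(j,i+1)Q_{i+1}b_i-\sum_{i\ge j}\Phi(j,i+1)P_{i+1}b_i .$$
Then $(\Gamma b)_{j+1}=A_j(\Gamma b)_j+b_j$ and $(\Gamma b)_0\in E_0$. By (2.6) and $2\rho^2\le\rho$,
$$\|\Gamma b\|_\rho\le C_0\|b\|_{\rho^2},\qquad C_0:=\frac{2K}{\rho-\alpha}+\frac{2K}{\beta-\rho}.$$
Choose $r_0$ with $2Kr_0\le\frac12$ and $2Kr_0\Lambda C_0\le\frac12$. Let $N(x)_j:=S_j(y_j+x_j)-y_{j+1}-A_jx_j$. On the ball $\|x\|_\rho\le2Kr_0$ the map $\Gamma N$ has Lipschitz constant at most $\frac12$. Hence the equation
$$x=\Phi(\cdot,0)q+\Gamma N(x)$$
has a solution which is continuous in $q$ and satisfies $\|x\|_\rho\le2K|q|$. Put $\varphi(q):=(\Gamma N(x))_0$. Then $S^j(z)=y_j+x_j$, which gives the first estimate.

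Let $\Delta_j:=DS_j(y_j+x_j)-A_j$, so that $\|\Delta_j\|\le2Kr_0\Lambda\rho^j$. In the same way, $\zeta=\Phi(\cdot,0)w+\Gamma\Delta\zeta$ has a solution with $\|\zeta\|_\rho\le2K|w|$. Setting $\psi(q)w:=(\Gamma\Delta\zeta)_0$ gives the second estimate.

Finally,
$$Q_jDS^j(z)=\Phi(j,0)Q_0+\sum_{i<j}\Phi(j,i+1)Q_{i+1}\Delta_iDS^i(z).$$
The $i$-th summand has norm at most $C\rho^j(2\Lambda)^i$, and $2\Lambda\le\Lambda^2$. □

Only finitely many equations have to be solved in order to reach $W$ or $F_z$. This is why approximate controllability suffices. Let $\mathbb B_1$ be the closed ball about $0$ of radius $\max(R(0),R_0)+2$.

**Lemma 2.3** There is a continuous family of controls $(u_s)$ with the following properties.

(i) For every large $T\in\mathcal T$ there is $s$ such that $z:=S_{u_s}(y_T)\in W$ and $DS_{u_s}(y_T)E_T\subset F_z$.

(ii) For some $s$, the zero control of length one followed by $u_s$ has a solution map $H$ which maps $\mathbb B_1$ into the ball of radius $R_0+\frac32$. On $\mathbb B_1$ it has Lipschitz constant at most $\frac12$, and its fixed point $z_*$ lies in $W$.

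Proof: Let $s=(p,p_1,\dots,p_d)$ range over the product of $d+1$ closed unit balls of $E_0$. Apply (2.5) with
$$a_s=y_0+p,\qquad G_sv=\sum_i\langle v,e_i\rangle p_i,\qquad 4K^2\delta\le1,\quad K\delta\le r_0 .$$
By (2.7) and (2.2) we can let $Z$ contain all $(y_T,0)$ and $(y_T,e_i^T)$, $T\in\mathcal T$, and all $\hat S_u(y,v)$ with $u=0$ on $[0,1]$, $y\in\mathbb B_1$, $|v|\le1$. For large $T$,
$$S_{u_s}(y_T)=y_0+p+\xi(s),\qquad c^{-1}DS_{u_s}(y_T)e_i^T=p_i+\xi_i(s),$$
where $\xi,\xi_i$ are continuous, $|\xi|\le\delta$ and $|\xi_i|\le2\delta$. Assertion (i) holds if
$$p=\varphi(Q_0\xi)-P_0\xi,\qquad p_i=\psi(Q_0\xi)Q_0\xi_i-P_0\xi_i .$$
The right hand sides are continuous in $s$ and have norm at most one. Brouwer's theorem gives a solution.

For $s=(p,0,\dots,0)$ the map $H$ described in (ii) satisfies $|H(y)-y_0-p|\le\delta$ and $\|DH(y)\|\le\delta$ on $\mathbb B_1$. Its fixed point has the form $y_0+p+\xi(p)$ with $\xi$ continuous and $|\xi|\le\delta$. Solving the first equation above once more proves (ii). □

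The following theorem is the main step.

**Theorem 2.4** Let $\mu$ be an ergodic measure on $\mathcal X$. For $\mu$-almost every $(y^o,u^o)$ there are constants $r,C$ and infinitely many integers $T$ with the following property. There is an attracting periodic process $(y,u)$ with $\|u\|_\infty\le r$ whose period consists, up to a part of relative length at most $C/T$, of nonoverlapping intervals $[t_0,t_0+T]$ on which

(2.9) $\quad u(t_0+t)=u^o(t),\qquad|y(t_0+t)-y^o(t)|\le C2^{-t}.$

For a steady state $(y^o,u^o)$ this holds for all large $T$.

Proof: Let $r$ bound $\Omega$ and the controls of Lemma 2.3. Take a large $T\in\mathcal T$, choose $s$ by Lemma 2.3(i), and put
$$\Psi:=S^T\circ S_{u_s},\qquad M:=D\Psi(y_T).$$
If $|y-y_T|\le\Lambda^{-2T}$, then $S^j(S_{u_s}(y))$ stays within distance one of $y_j$ for $j\le T$. On this ball the chain rule gives
$$\|D\Psi\|\le C\Lambda^T,\qquad\|D^2\Psi\|\le C\Lambda^{2T}.$$
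By (2.8),
$$|\Psi(y_T)-y_T|\le\rho^T,\qquad\|M|_{E_T}\|\le C\rho^T,\qquad\|Q_TM\|\le C(\Lambda^2\rho)^T .$$
In particular $\|P_TM\|\le C\Lambda^T$. Although $M$ may be large, its square is small:
$$\|M^2\|\le\|M|_{E_T}\|\,\|P_TM\|+\|M\|\,\|Q_TM\|\le C(\Lambda^3\rho)^T\le C\Lambda^{-4T}.$$
Let $\mathbb D_T$ be the closed ball of radius $\Lambda^{-5T}$ about $y_T$. For $y\in\mathbb D_T$ we have $|\Psi(y)-y_T|\le C\Lambda^{-4T}$. Hence
$$\|D(\Psi^2)(y)-M^2\|\le C\Lambda^{2T}\Lambda^{-4T}\Lambda^T=C\Lambda^{-T}.$$
Also $|\Psi^2(y_T)-y_T|\le C\Lambda^{-6T}$. For large $T$ it follows that

(2.10) $\Psi^2$ maps $\mathbb D_T$ into the concentric ball of half the radius, with Lipschitz constant at most $\frac12$.

Let $\mathbb B_2\supset\mathbb B_1$ be any closed ball about $0$ of radius larger than $R(r)$. By (2.4), the zero control of some length $L$ maps $\mathbb B_2$ into the ball of radius $R(0)+1$. Choose $k$ such that $H^k(\mathbb B_1)$ lies within $\Lambda^{-7T}$ of $z_*$. Then $S^TH^k(\mathbb B_1)\subset\mathbb D_T$ by (2.8).

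One period of $u$ consists of the following pieces:

1. the zero control of length $L$;
2. $k$ repetitions of the control defining $H$;
3. $u^o|_{[0,T]}$;
4. $2n$ repetitions of $u_s$ followed by $u^o|_{[0,T]}$.

The period map sends $\mathbb B_2$ into $\mathbb D_T\subset\mathbb B_2$. By (2.10) its Lipschitz constant is at most $C_T2^{-n}$, with $C_T$ independent of $n$. By (2.4) every solution eventually stays in $\mathbb B_2$. For large $n$ we thus obtain an attracting periodic process, and the copies of $u^o|_{[0,T]}$ fill all but a fraction $C/T$ of its period.

Each copy starts within $C\Lambda^{-4T}$ of a point of $W$. Therefore
$$|y(t_0+j)-y_j|\le\tfrac12\rho^j+C\Lambda^{j-4T}\le2^{-j},\qquad 0\le j\le T,$$
and (2.1) yields (2.9). For a steady state, $\mu$ is a point mass and we can take $\mathcal T=\mathbb N$. □

**Theorem 2.5** For every $\Omega$ and $g$ there is a ball $\Omega'$ with $V_a(\Omega')\le V(\Omega)$. In particular,

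(2.11) $\quad\inf_\Omega V_a(\Omega)=\inf_\Omega V(\Omega).$

Proof: Apply Theorem 2.4 to the measure of Lemma 2.1, at a point where Birkhoff's theorem holds for $J$. The periodic solutions satisfy $|y|\le R(r)$. By (2.9) their cost is at most $T^{-1}\sum_{j<T}J(y_j,u_j)+C/T$. This tends to $\int J\,d\mu\le V(\Omega)$. □

Remark: The ball $\Omega'$ does not depend on the required accuracy, but the proof gives no estimate of its size. Some enlargement is necessary in general, as one sees from $\Omega=\{0\}$ and a system with two steady states.

## 3. THE COST OF DISTURBANCES

The controls above tolerate disturbances which are exponentially small in $T$. This section shows that no open-loop control has a better order of performance.

Let $(y^o,u^o)$ be a steady state and $g(y,u)=|y-y^o|^2+|u-u^o|^2$. At each integer time the state now jumps by an unknown vector of norm at most $\varepsilon$. For a closed ball $\Omega'$ put
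$$V^\varepsilon:=\inf_u\ \sup\ \limsup_{t\to\infty}\frac1t\int_0^tg(y,u)\,ds .$$
The infimum is over measurable $u:[0,\infty)\to\Omega'$. The supremum is over initial states and disturbances.

**Theorem 3.1** Suppose that the derivative $M$ of the time-one map at $(y^o,u^o)$ has spectral radius greater than one. For every sufficiently large ball $\Omega'$ about $0$ there are $c_1,c_2>0$ such that, for small $\varepsilon$,
$$\frac{c_1}{|\log\varepsilon|}\le V^\varepsilon\le\frac{c_2}{|\log\varepsilon|}.$$
The upper bound is achieved by periodic controls.

Proof: By (2.4), applied on unit intervals, some fixed ball absorbs all disturbed solutions with $\varepsilon\le1$. Let $\mathbb B_2$ contain it. Use the control of Theorem 2.4 with the largest $T$ such that $\varepsilon\le\Lambda^{-9T}$.

In pieces 1 and 2 the disturbances cause a total error of at most $C\varepsilon$, since $L$ is fixed and $H$ contracts. In piece 3, and in each application of $\Psi^2$, they cause an error of at most $CT\Lambda^{2T}\varepsilon\le\Lambda^{-6T}$. Hence the state still enters $\mathbb D_T$, returns to it by (2.10), and satisfies (2.9). The average cost is at most $C/T$.

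For the lower bound, split the spectrum of the compact operator $M$ along a circle of radius greater than one. This gives $Y=Y^+\oplus Y^-$, where the outer part $Y^+$ is nonzero. In an equivalent norm, all operators in some neighbourhood $\mathcal N$ of $M$ preserve the cone $|v^-|\le|v^+|$ and enlarge $|v^+|$ there by a factor at least $b>1$.

Fix $u$ and start at $y^o$. At integer times all disturbed states lie within $\varepsilon$ of a fixed compact set. There is $\kappa>0$ such that, for $\varepsilon\le\kappa$, any two such states $y,\tilde y$ with $J(y,u_j),J(\tilde y,u_j)\le\kappa$ satisfy
$$\int_0^1DS_{u_j}(y+\sigma(\tilde y-y))\,d\sigma\in\mathcal N .$$
This follows by compactness from (2.3), since $J$ is lower semicontinuous and vanishes only at $(y^o,u^o)$.

At any integer time compare the jumps $0$ and $\varepsilon e$, where $e\in Y^+$ is a unit vector, each followed by $N$ undisturbed steps. If all these steps cost at most $\kappa$, the difference of the two solutions grows at least like $b^N\varepsilon$. Both solutions are bounded, so this is impossible for $N=\lceil C|\log\varepsilon|\rceil$. The disturbance can therefore enforce a cost $\kappa$ in each successive interval of length $N$. □

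## 4. REACTION-DIFFUSION SYSTEMS

We first describe a way of verifying (2.5), which will also be used in section 5.

Consider a family of $C^1$ maps $F_s:Y\to Y$ with $\hat F_s(y,v)$ jointly continuous. Call it *attainable* if, for every compact $Z$ and $\delta>0$, some continuous family of controls satisfies $|\hat S_{u_s}-\hat F_s|\le\delta$ on $Z$. Call a norm continuous family of linear operators $G_s$ *attainable up to scale* if one can always achieve $|\hat S_{u_s}-c\hat G_s|\le c\delta$ on $Z$ for some $c\in(0,\delta]$.

Let $\mathcal V$ be the set of $q\in Y$ for which the translations $y\mapsto y+tq$, $|t|\le1$, are attainable.

**Lemma 4.1**

(i) Attainability is preserved by continuous changes of parameter, by composition, and by limits in which $\hat F_s$ converges uniformly on the sets $\Sigma\times Z$. In particular $\mathcal V$ is a closed subspace. If $\mathcal V=Y$, all continuous families of translations are attainable.

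(ii) Attainability up to scale is preserved by positive multiples, products and uniform norm limits.

(iii) If $\mathcal V=Y$ and all continuous families of compact operators are attainable up to scale, then (2.5) holds.

Proof: For a composition $F'_s\circ F_s$ in (i), first approximate $F'_s$ on the compact set $\bigcup_s\hat F_s(Z)$. By continuity the approximation remains good near this set. Then approximate $F_s$ closely enough. A continuous family of translations is a uniform limit of finite dimensional ones.

For a product $G'_sG_s$ in (ii), first approximate $G_s$ with scale $c$ and an error small compared with $c\delta/(1+\sup\|G'_s\|)$. Then approximate $G'_s$ on the resulting compact image, with $c\delta/2$ in place of $\delta$. For (iii), use the translation by $a_s$ as the second map. The remaining assertions are immediate. □

Now let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Y=H^1(\mathbb T;\mathbb R^m)$. Consider

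(4.1) $\quad y_t=y_{xx}+\lambda y+f(y)+u_0(t)+u_1(t)\cos x+u_2(t)\sin x,\qquad u_i(t)\in\mathbb R^m .$

Here $\lambda\in\mathbb R$, and $f$ is a polynomial map of odd degree $p\ge3$ with leading homogeneous part $F$. We assume that, for some $C$ and some $\eta_*\in\mathbb R^m$,

(4.2) $\quad v\cdot F(v)<0,\qquad v\cdot f'(\eta)v\le C|v|^2,\qquad v\cdot F'(\eta_*)v<0\qquad$ for all $\eta$ and all $v\ne0$.

Testing with $y-y_{xx}$ gives $\frac{d}{dt}|y|_Y^2\le-|y|_Y^2+C(r)$, hence (2.4). Since $H^1(\mathbb T)$ is an algebra and the semigroup is compact, variation of constants gives (2.1)–(2.3).

A *product of duration $t$* is a matrix $e^{t_1f'(\eta_1)}\cdots e^{t_nf'(\eta_n)}$ with $\eta_i\in\mathbb R^m$, $t_i\ge0$ and $\sum t_i=t$. Let $\mathcal K$ be the convex cone generated by the products of all durations.

**Theorem 4.2** Assume (4.2) and consider the following statements.

(a) $\mathcal K$ contains every $m\times m$ matrix.

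(b) System (4.1) satisfies (2.5) for every $\lambda$.

(c) Equality (2.11) holds for every $\lambda$ and every cost $g$.

Then (a) ⇒ (b) ⇒ (c). If $I$ and the matrices $f'(\eta)$ generate the full matrix algebra, the three statements are equivalent. In that case they fail precisely when the invariant cone $\overline{\mathcal K}$ contains no line.

Proof: Theorem 2.5 gives (b) ⇒ (c). Steps 1–5 prove (a) ⇒ (b). There we absorb $\lambda y$ into $f$, which does not change $\mathcal K$.

*Step 1: translations.* Suppose that maps $f_\delta:Y\to Y$ converge, in $C^1$ on bounded sets, to an affine map $f_0$ as $\delta\to0$. By variation of constants and Gronwall's lemma, the solution maps of $z'=\delta z_{xx}+f_\delta(z)$, $0\le t\le1$, converge to those of $z'=f_0(z)$ in the sense of Lemma 4.1(i).

The control $u/\delta$, applied for the time $\delta t$, shows that $\mathcal V$ contains the trigonometric polynomials of degree at most one. For smooth $\eta\in\mathcal V$, conjugate the uncontrolled flow for the time $\delta t$ with the translation by $\delta^{-1/p}\eta$. The limit is the translation by $tF(\eta)$. Since $F$ is odd, $F(\eta)\in\mathcal V$.

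Take $\eta=\phi(x)v$ with scalar $\phi$, so that $F(\eta)=\phi^pF(v)$. The vectors $F(v)$ span $\mathbb R^m$ by (4.2). Polarization in $\phi$ and induction on the degree now give $\mathcal V=Y$.

Alternating short uncontrolled flows with small translations approximates the flow with any constant force, because the Riemann sums in the variation of constants formula converge. Hence, for smooth $\eta(x)$, the flow $\Xi^\eta_t$ of
$$z_t=z_{xx}+f(\eta+z)-f(\eta)$$
is attainable. Replace $\eta$ by $\delta^{-1/(p-1)}\eta$, take $t=\delta$, and let $\delta\to0$. This shows that multiplication by $\exp F'(\eta(x))$ is attainable. All of this is uniform for continuous families $\eta_s$ in $C^\infty$.

*Step 2: sampling.* Let $x_1,\dots,x_N$ be equally spaced points of $\mathbb T$, called sites. Let $h_t$ be the scalar heat kernel, and let $k^\eta_t$ be the matrix kernel of $\exp t(\partial_x^2+f'(\eta))$. Put
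$$\mathcal Ry:=(y(x_i))_i,\qquad \mathcal E^\eta_t\xi:=\sum_ik^\eta_t(\cdot,x_i)\xi_i .$$
We claim that $\mathcal E^\eta_t\operatorname{diag}(w_i(s))\,\mathcal R$ is attainable up to scale, for $t>0$ and continuous scalar weights $w_i(s)>0$.

Choose a smooth function $\chi$, depending continuously on $s$, which vanishes on the intervals of length $\varepsilon w_i(s)$ centred at $x_i$. Put $\mu_\varepsilon:=\exp(\chi^{p-1}F'(\eta_*))$. Then $\|\mu_\varepsilon(x)\|\le1$. By taking $\chi$ large we arrange that $\|\mu_\varepsilon\|$ has integral at most $\varepsilon^2$ outside these intervals. The map $y\mapsto\Xi^\eta_t(\mu_\varepsilon y)$ is attainable by Step 1.

Let $y,v$ be bounded in $Y$. Both $z(\sigma)=\Xi^\eta_\sigma(\mu_\varepsilon y)$ and its derivative in direction $v$ solve an equation $\zeta_\sigma=\zeta_{xx}+a\zeta$. Here $a=\int_0^1f'(\eta+\theta z)\,d\theta$ or $a=f'(\eta+z)$. By (4.2), $|\zeta(\sigma)|\le Ch_\sigma*|\zeta(0)|$ pointwise. Hence
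$$\|\zeta(\sigma)\|_{L^1}\le C\varepsilon,\qquad\|\zeta(\sigma)\|_\infty\le C\min(1,\varepsilon\sigma^{-1/2}).$$
Consequently $(a-f'(\eta))\zeta$ is $O(\varepsilon^2\sigma^{-1/2})$ in $L^1$, and it is $O(\varepsilon^2)$ in $L^\infty$ for $\sigma\ge t/2$. Its contribution to $\zeta(t)$ is $O(\varepsilon^2)$ in $H^1$. Since $\mu_\varepsilon/\varepsilon\to\sum w_i\delta_{x_i}I$, the claim follows with $c=\varepsilon$.

*Step 3: operations on the sites.* Let $\mathcal M$ be the class of continuous matrix families $M_s$ on $(\mathbb R^m)^N$ such that $\mathcal E^0_tM_s\mathcal R$ is attainable up to scale for every $t>0$. If $\eta$ equals a constant $\eta_i$ near each $x_i$, the Feynman–Kac formula gives

(4.3) $\quad \mathcal R\mathcal E^\eta_t/h_t(0)=\operatorname{diag}(e^{tf'(\eta_i)})+O(e^{-\mathrm{const}/t}),\qquad t\to0 .$

By Lemma 4.1(ii) and (4.3) with $\eta=0$, the class $\mathcal M$ is closed under positive multiples, uniform limits and products. By Step 2 it contains every $\mathcal R\mathcal E^\eta_t$. It also contains the following operations.

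(α) Multiplication of the sites by continuous nonnegative weights. This is Step 2.

(β) Addition of the value at a site $j$ to the value at a neighbouring site $i$. Indeed, the matrix $(h_t(x_i-x_j)/h_t(0))$ has unit diagonal. Its largest off-diagonal entries belong to neighbours, and their value $\kappa$ tends to zero with $t$. Conjugate $\mathcal R\mathcal E^0_t/h_t(0)$ with the weights $\kappa^{-1/2}$ at $i$, $\kappa^{1/2}$ at $j$, and $1$ elsewhere, and let $t\to0$.

(γ) Multiplication of the sites by arbitrary products of a common duration. For single exponentials, take the $n$-th power of (4.3) at time $t/n$. In general, use a common refinement of the time partitions.

*Step 4: equal durations.* By (a) there are products $D_1,\dots,D_q$ whose nonnegative combinations give all matrices. We show that their durations may be taken equal.

By (a), the Lie algebra $\mathfrak a$ generated by $I$ and the $f'(\eta)$ acts irreducibly and commutes only with scalars. It is therefore reductive, with $\mathfrak a=[\mathfrak a,\mathfrak a]\oplus\mathbb RI$. Hence the pairs $(f'(\eta),1)$ and $(\pm I,0)$ generate the Lie algebra $\mathfrak a\times\mathbb R$.

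By the accessibility theorem [11], the semigroup generated by their exponentials for nonnegative times has an interior point in the corresponding Lie group. Thus there is an invertible matrix $P$ which, for every $t$ in an interval of positive length, is a positive multiple of a product of duration $t$. The intervals of possible durations of $P^nD_1,\dots,P^nD_q$ have a common point for large $n$. We replace $D_j$ by a suitable positive multiple of $P^nD_j$.

*Step 5: conclusion.* Take $N=2nq$ and divide the sites into $2n$ blocks of $q$ consecutive sites. Call the first site of each block its main site, and set the other sites to zero by (α).

Copy each main value to its whole block by (β). Multiply the copies by $D_1,\dots,D_q$, using (γ), and then by weights. Add the results back to the main site and erase the other sites. This realizes any continuous block diagonal family on the main sites.

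By passing a value along the empty sites, we can also add it to a neighbouring main site. Conjugation by signs and group commutators then give additions between any two main sites. Conjugation by block diagonal families allows us to add $X_s$ times one main value to another, where $X_s$ is invertible. Writing $X_s=(X_s+\kappa I)-\kappa I$ with large $\kappa$ removes this restriction. Hence $\mathcal M$ contains every continuous family of linear maps from the odd main sites to the even main sites.

It suffices to treat families $G_s=\Pi G_s\Pi$, where $\Pi$ projects onto trigonometric polynomials of a fixed degree. As $n\to\infty$, Riemann sums over the odd main sites approximate $\Pi$ in operator norm. A trigonometric polynomial can be written as $\int k^0_1(\cdot,x)\phi(x)\,dx$, with $\phi$ of the same degree depending linearly on it. Riemann sums over the even main sites approximate this integral in $Y$. Thus $G_s$ is a uniform limit of families $\mathcal E^0_1M_s\mathcal R$ with $M_s\in\mathcal M$, and Lemma 4.1 gives (b).

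*Step 6: the converse.* Suppose that the Jacobians generate the full matrix algebra and that (a) fails. By convexity, $\overline{\mathcal K}$ is not the whole space. The subspace $\overline{\mathcal K}\cap-\overline{\mathcal K}$ is then a proper two-sided ideal of the matrix algebra, hence zero. So $\overline{\mathcal K}$ contains no line, and there is a linear functional $l$ with $l(X)\ge\|X\|$ on $\overline{\mathcal K}$.

Along any process, solve the matrix equation
$$X_t=X_{xx}+(\lambda+f'(y))X,\qquad X(0)=I .$$
By the Feynman–Kac formula, $X(t,x)$ is an average of invertible elements of $\overline{\mathcal K}$. Thus $w:=l(X)$ is positive and
$$w_t\ge w_{xx}+\big(\lambda-C_1(1+|y|^{p-1})\big)w,$$
where $C_1$ depends only on $f$. With $g(y):=\frac1{2\pi}\int|y|^{p-1}dx$ we obtain
$$\frac{d}{dt}\,\frac1{2\pi}\int\log w\,dx\ge\lambda-C_1(1+g(y)).$$
Along an attracting process $w\to0$ uniformly, so its average cost is at least $\lambda/C_1-1$. The steady state $y=0$ with $u_0=-f(0)$, $u_1=u_2=0$ has cost zero. Hence (c) fails for $\lambda>C_1$. □

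**Example 4.3** Let $f(y)=-|y|^2y$. For $m=1$ condition (a) fails. For $m\ge2$, rescaled limits of the matrices $e^{tf'(\eta)}$ give the orthogonal projections onto hyperplanes. Hence $\overline{\mathcal K}$ contains the projections $\pi_v$ onto lines, and these generate the full algebra. For three coplanar unit vectors at angles of 120° one has $\pi_{v_1}\pi_{v_2}\pi_{v_3}\pi_{v_1}=-\frac18\pi_{v_1}$. So $\overline{\mathcal K}$ contains a line, and (a) holds.

**Example 4.4** Let $m=2$ and $f(y)=(b_{ij})y-(y_1^3,y_2^3)$ with $b_{12}b_{21}\neq0$. The Jacobians generate the full algebra. The cone $\overline{\mathcal K}$ contains the coordinate projections $\pi_1,\pi_2$ and
$$\lim_{t\to0}t^{-2}\pi_1e^{tf'(0)}\pi_2e^{tf'(0)}\pi_1=b_{12}b_{21}\pi_1 .$$
Thus (a) holds for activator-inhibitor coupling, $b_{12}b_{21}<0$. It fails for cooperative or competitive coupling, $b_{12}b_{21}>0$, since all products then have nonnegative diagonal entries.

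## 5. THE NAVIER–STOKES EQUATIONS

Let $Y$ be the space of functions of mean zero in $L^2(\mathbb T^2)$. We consider the vorticity equation

(5.1) $\quad y'=\nu\Delta y-b(y,y)+h+u_1\cos x_1+u_2\sin x_1+u_3\cos(x_1+x_2)+u_4\sin(x_1+x_2),$

where $b(y,z):=(\nabla^\perp\Delta^{-1}y)\cdot\nabla z$. Properties (2.1)–(2.4) follow from the usual energy and smoothing estimates, cp. [18].

Put $L_\eta:=b(\eta,\cdot)+b(\cdot,\eta)$ and $e_k:=e^{ik\cdot x}$ for $k\in\mathbb Z^2\setminus\{0\}$. Then

(5.2) $\quad L_{e_k}e_j=(k\wedge j)(|k|^{-2}-|j|^{-2})\,e_{j+k},\qquad k\wedge j:=k_1j_2-k_2j_1 .$

Let $Y_k=Y_{-k}$ be the real plane spanned by $\cos k\cdot x$ and $\sin k\cdot x$, and let $\pi_k$ be the orthogonal projection onto it. Note that $b(\eta,\eta)=0$ for $\eta\in Y_k$.

**Lemma 5.1** One has $\mathcal V=Y$. For every $k$ and $\eta\in Y_k$ the family $e^{tL_\eta}$, $|t|\le1$, is attainable.

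Proof: Let $\eta_\delta\to\eta_0$ and $q_\delta\to q_0$ in $C^\infty$. We first show that the solution maps of

(5.3) $\quad z'=\delta(\nu\Delta z-b(z,z))-L_{\eta_\delta}z+q_\delta,\qquad 0\le t\le1,$

converge to those of $z'=-L_{\eta_0}z+q_0$ in the sense of Lemma 4.1(i). Let $|\cdot|_1$ be the $H^1$ norm. Then $\langle b(y,w),w\rangle=0$, $|\langle L_{\eta_\delta}w,w\rangle|\le C|w|^2$, and
$$|\langle b(y,z),w\rangle|\le C|y|\,|z|_1|w|_1 .$$
The energy estimate bounds $\sup|z|^2+\delta\int|z|_1^2$ uniformly in $\delta$ for bounded data. Gronwall's lemma gives the same bound for the first and second variations. So the solution maps are uniformly bounded in $C^2$ on balls.

If $\bar z$ is a smooth solution of the limit equation, then $w=z-\bar z$ satisfies
$$|\langle b(z,z),w\rangle|=|\langle b(z,\bar z),w\rangle|\le C|w| .$$
Hence $\frac{d}{dt}|w|^2\le C|w|^2+o(1)$, and the maps converge for smooth data. The $C^2$ bounds extend the convergence to compact sets and, through difference quotients, to the derivatives.

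We use (5.3) three times, always with the time rescaled by $\delta$.

First, the control $u/\delta$ shows that $Y_{(1,0)}+Y_{(1,1)}\subset\mathcal V$.

Next, for smooth $\eta\in\mathcal V$, substitute $y=z+\delta^{-1/2}\eta$ in the uncontrolled equation. The limit is the translation by $-tb(\eta,\eta)$. Suppose $Y_k,Y_l\subset\mathcal V$ and take $\eta=\eta_k\pm\eta_l$ with $\eta_k\in Y_k$, $\eta_l\in Y_l$. Then $L_{\eta_k}\eta_l\in\mathcal V$. By (5.2), $Y_{k\pm l}\subset\mathcal V$ whenever $k\wedge l\ne0$ and $|k|\ne|l|$. This yields $Y_{(0,1)}$. From any $k$ with $|k|>1$ we may now step by $\pm(1,0)$ if $k_2\ne0$, and by $\pm(0,1)$ if $k_1\neq0$. These steps reach all modes from $(1,1)$, so $\mathcal V=Y$.

Finally, substitute $y=z+\delta^{-1}\eta$ with $\eta\in Y_k$. The limit equation is $z'=-L_\eta z+\nu\Delta\eta$. Its flow differs from $e^{-tL_\eta}$ by a translation, and $\eta$ may be replaced by $-\eta$. □

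**Theorem 5.2** For every $\nu>0$ and every smooth $h\in Y$, system (5.1) satisfies (2.5). Hence Theorems 2.4, 2.5 and 3.1 apply to it.

Proof: Let $\mathfrak g$ be the set of bounded operators $X$ for which $e^{tX}$, $|t|\le1$, is attainable. By the product formulas and Lemma 4.1(i), $\mathfrak g$ is a Lie algebra which is closed under strong limits of sequences.

*Step 1: Fourier multipliers.* Write $L_{\cos k\cdot x}=\mathsf T+\mathsf C$ and $L_{\sin k\cdot x}=\mathsf T'+\mathsf C'$, and abbreviate these operators by $L,L'$. Here $\mathsf T,\mathsf T'$ are the transport terms. They belong to parallel shear flows and generate commuting unitary groups. The operators $\mathsf C,\mathsf C'$ have order $-1$, so their products with $\mathsf T,\mathsf T'$, in either order, are bounded.

Variation of constants therefore gives $e^{\varepsilon L}=e^{\varepsilon\mathsf T}+\varepsilon\mathsf C+O(\varepsilon^2)$ and
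$$U_\varepsilon:=e^{\varepsilon L}e^{\varepsilon L'}e^{-\varepsilon L}e^{-\varepsilon L'}=I+O(\varepsilon^2)$$
in operator norm. Moreover $(U_\varepsilon-I)/\varepsilon^2\to[L,L']$ on smooth functions, and hence strongly. A telescoping sum shows that $(U_{\sqrt{t/n}})^n\to e^{t[L,L']}$ strongly, uniformly for $t\in[0,1]$. Exchanging $L$ and $L'$ covers negative $t$. Thus $[L,L']\in\mathfrak g$.

By (5.2), $[L,L']e_j=\frac i2d_k(j)e_j$, where $d_k(\pm k)=0$ and otherwise
$$d_k(j)=(k\wedge j)^2\,(|k|^{-2}-|j|^{-2})\,(|j-k|^{-2}-|j+k|^{-2}).$$

Let $\mathcal J$ be a finite set of modes containing no opposite pair. We claim that the vectors $(d_k(j))_{j\in\mathcal J}$ span $\mathbb R^{\mathcal J}$. A relation $\sum_ja_jd_k(j)=0$ for all lattice points $k$ is an identity of rational functions of $k\in\mathbb R^2$. For $k=j+\kappa$,
$$d_k(j)=-2(\kappa\wedge j)^2(\kappa\cdot j)|j|^{-4}|\kappa|^{-2}+O(|\kappa|^2).$$
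This is not differentiable at $\kappa=0$, whereas the other terms of the relation are smooth there. Hence $a_j=0$, as claimed.

So there are attainable unitary multipliers with prescribed rotations on finitely many planes. Passing to strong limits, we see that each reflection $\sigma_j:=I-2\pi_j$ is attainable.

*Step 2: two planes.* Let $\eta\in Y_k$. The groups generated by $L_\eta$ and $-\sigma_jL_\eta\sigma_j$ are attainable and have norms at most $e^{C|t|}$. Since $\pi_jL_\eta\pi_j=0$, the sum of these generators equals, on smooth functions, the finite rank operator
$$X=2(\pi_jL_\eta+L_\eta\pi_j).$$
Trotter's product formula [19] gives $X\in\mathfrak g$. Forming $X-\sigma_lX\sigma_l$ we obtain, for $l\ne\pm j$,

(5.4) $\quad\pi_lL_\eta\pi_j+\pi_jL_\eta\pi_l\in\mathfrak g .$

By linearity this holds for all trigonometric polynomials $\eta\in Y$.

*Step 3: all blocks.* We extend maps between planes by zero. For $j_0=(1,1)$, $l_0=(1,0)$ and $\eta=\cos x_2$, the second term of (5.4) vanishes by (5.2). Thus $\mathfrak g$ contains an isomorphism $Y_{j_0}\to Y_{l_0}$.

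Call a pair $\{l,p\}$ *good* if $l\wedge p\ne0$ and $|p\pm l|\notin\{|l|,|p|\}$. For such a pair, (5.2) shows that $\pi_pL_\eta\pi_l$ ranges over all real linear maps $Y_l\to Y_p$. Indeed, $\eta\in Y_{p-l}$ gives the complex linear maps and $\eta\in Y_{p+l}$ gives the antilinear ones. Given finitely many modes $l$, all pairs $\{l,p\}$ are good when $p$ avoids finitely many lines and circles.

Suppose $\mathfrak g$ contains an isomorphism $Y_j\to Y_l$, and let $Y_p$ be a third plane. If $\{l,p\}$ is good, commutators with (5.4) give all maps $Y_j\to Y_p$. If $\{j,p\}$ is good, they give all maps $Y_p\to Y_l$. With suitable $p,q$, the chain
$$(j_0,l_0),\quad(j_0,p),\quad(q,p),\quad(q,l),\quad(j,l)$$
shows that $\mathfrak g$ contains all maps $Y_j\to Y_l$ for any $l\ne\pm j$.

*Step 4: conclusion.* Commutators of these maps give $\pi_l-\pi_j\in\mathfrak g$. Strong limits give $\pi_l\in\mathfrak g$, and then the projection $\Pi$ onto any closed sum of planes. Hence $\Pi=\lim_{t\to\infty}e^{-t(I-\Pi)}$ is attainable.

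Let $G_s=\Pi G_s\Pi$, where $\Pi$ projects onto finitely many planes. Let $\Pi'$ project onto equally many other planes, and let $\iota:\Pi Y\to\Pi'Y$ be an isomorphism. Then
$$G_s=\Pi\,(I+G_s\iota^{-1}\Pi')\,\Pi'\,(I+\iota\Pi)\,\Pi .$$
Each factor in parentheses is a product of commuting exponentials of fixed elements of $\mathfrak g$, with times depending continuously on $s$. Thus $G_s$ is attainable. By approximation, every continuous family of compact operators is attainable, including each multiple $cG_s$. Lemma 4.1(iii) gives (2.5). □

Remark: Take $\Omega=\{0\}$. Then every steady flow, however unstable, and every ergodic statistical regime of the uncontrolled time-one map is approximated in the sense of (2.9) by globally attracting periodic flows. The four controls have bounded amplitude and vanish outside a fraction $C/T$ of the period.
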